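# Learning Constraint-Coupled Policies from Ergodic Data: A Characterization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of agents must learn local policies that minimize an expected cost under average coupling constraints. The data are one trajectory of a disturbance that is only known to be stationary and ergodic, with a nonatomic marginal law. We determine exactly when this is possible, for problems with compact action sets, bounded continuous data and an additive supply term, with performance measured by a penalty function. Policies can be learned in every such environment, for every penalty weight, if and only if the agents' total responses to prices have an $L^1$ compactness property. In that case a distributed dual subgradient method with replay succeeds, without convexity or mixing. The property holds for one coupling constraint and for semialgebraic data. It fails for a smooth convex problem with two constraints, where no algorithm learns the policy in every environment. If ergodic averages are known to have mean error at most $\rho$, the property is unnecessary: at fixed confidence, a randomized policy with error $O(\rho\log(1/\rho))$ can be learned.**

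***Index Terms*— Distributed optimization, Stochastic optimization, Ergodic processes**

## I. Introduction

Camisa, Notarnicola and Notarstefano [1] ask how agents that share resources can learn, without a coordinator, how each should react to a random disturbance. For independent samples, they prove that a distributed dual subgradient method finds an optimal multiplier and satisfies the coupling constraints on time average. They then appeal to duality and ergodicity to pass from these facts to an optimal policy. The disturbances they have in mind, such as renewable generation, are strongly dependent over time. We ask whether ergodicity alone suffices to learn the policy.

**Literature.** Dual methods control realized time averages [2], even along arbitrary sample paths [3]. This does not produce a policy, because under dependence the current price is correlated with the current disturbance. Stochastic approximation with dependent data is usually analyzed under mixing conditions or a decay of conditional biases [4], [5]. For independent samples, nearly clearing prices and nearly stationary points of convex expectations are studied in [6]–[8]. Tian and Royset [9] show that empirical subdifferentials of convex functions converge uniformly in dimension one but not in dimension two. That limits sample-average approximation, but does not exclude other methods.

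In statistics, no density or regression estimator is consistent for all ergodic processes [10], [11], and uniform ergodic theorems are given in [12], [13]. Our problem differs from nonparametric estimation in that the cost and constraints are known, and only finitely many expectations must be controlled.

**Contributions.** We prove three results for the problem class of Section II.

1. If the price responses are compact (Definition 3.1), a distributed algorithm learns in every stationary ergodic environment with nonatomic marginal. The optimality gap vanishes almost surely for its randomized policies and in probability for its deterministic ones. Nonconvexity and ties between local minimizers are allowed.
2. If the responses are not compact, then for all large penalty weights every learner fails in some such environment. This includes centralized learners with randomized policies, although the optimal cost and the set of optimal prices can still be approached.
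3. A known bound on the error of ergodic averages restores learnability for all problems in the class, at the same rate up to a logarithm.

**Organization.** Section II states the problem. Section III presents the algorithm and Section IV analyzes it. Section V proves the converse, and Section VI treats known ergodic rates.

## II. Constraint-Coupled Optimization in Ergodic Environments

### A. Problem Set-up

The disturbance is $w=(y,b)\in\mathcal W=Y\times[-2,2]^p$, where $Y$ is a Borel subset of a Euclidean space and $b$ is the supply of $p$ resources. Agent $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{n_i}$, pays $f_i(x_i;y)$ and consumes $h_i(x_i;y)\in\mathbb R^p$. Put $g_i(x_i;w)=h_i(x_i;y)-b/N$. When $w$ has law $M$, the problem is

$$
\min_{\chi_i:\mathcal W\to X_i}\ \sum_{i=1}^N\mathbb E_M[f_i(\chi_i(w);y)]
\quad\text{subj. to}\quad\sum_{i=1}^N\mathbb E_M[g_i(\chi_i(w);w)]\le0. \tag{1}
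$$

The choice $b\equiv0$ gives the formulation of [1]. The freedom to vary $b$ is used only in the lower bounds.

*Assumption 2.1:* The sets $X_i$ are nonempty and compact, and $f_i,h_i$ are continuous and bounded. They are scaled so that $\sum_i\sup|f_i|\le1$ and $\sum_i\sup\|h_i\|_\infty\le1$. □

*Assumption 2.2:* The agents communicate over a connected undirected graph. The weight matrix $(a_{ij})$ is doubly stochastic, positive on the edges and the diagonal, and zero elsewhere. □

Both assumptions hold throughout. Agent $i$ observes the disturbance and knows only $f_i,h_i,X_i$.

A *randomized policy* $\pi$ consists of probability kernels $\pi_i(\cdot\mid w)$ on the sets $X_i$. Let $z_M(\pi)=(F_M(\pi),G_M(\pi))\in\mathbb R^{1+p}$ collect its expected cost and expected constraint value in (1). For a weight $\Lambda>0$, define

$$
\Phi(F,G)=F+\Lambda\|[G]_+\|_1,\qquad J_M(\pi)=\Phi(z_M(\pi)),\qquad J_M^\star=\inf_\pi J_M(\pi).
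$$

Lemma 3.1 relates this criterion to feasibility and optimality in (1).

*Definition 2.1:* An *environment* is a stationary ergodic process $w^1,w^2,\dots$ in $\mathcal W$ whose marginal law $M$ has no atoms. A *learner* measurably maps $w^1,\dots,w^t$ and independent internal randomness to a randomized policy $\pi^t$. It is *consistent* in an environment if $J_M(\pi^t)\to J_M^\star$ in probability. □

We write $M\varphi=\int\varphi\,dM$, and $\hat M^t$ denotes the empirical law of $w^1,\dots,w^t$. The total variation (TV) distance between two laws is the supremum of their difference over events.

### B. Motivating Application

In the steady-state control problem of [1], each device in a microgrid selects an equilibrium from a polytope at a quadratic cost. Renewable production enters the coupling constraints additively, as $b$ does here. Weather has daily cycles and persistent regimes, so a mixing time may be unknown or may not exist. Proposition 3.2 and Theorem 4.3 show that this problem can be learned without one, even if on/off decisions are added.

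## III. Distributed Dual Subgradient with Replay

### A. Lagrange Duality and Price Responses

For a price $\mu\in\mathbb R^p$, let

$$
d(\mu;y)=\sum_i\min_{x_i\in X_i}\big(f_i(x_i;y)+\mu^\top h_i(x_i;y)\big),\qquad
\tilde q(\mu;w)=d(\mu;y)-\mu^\top b. \tag{2}
$$

The dual function is $q_M(\mu)=M\tilde q(\mu;\cdot)$. These functions are concave and uniformly Lipschitz in $\mu$. Let $\xi_i(\mu;y)$ be the lexicographically smallest minimizer in (2), which is a Borel function, and let $\mathcal B=[0,\Lambda]^p$.

*Lemma 3.1:* We have $J_M^\star=\max_{\mathcal B}q_M$. If $\mu^\star$ maximizes $q_M$ over $\mathbb R^p_+$ and $\Lambda\ge\|\mu^\star\|_\infty+1$, then every $\pi$ satisfies

$$
\|[G_M(\pi)]_+\|_1\le J_M(\pi)-J_M^\star,\qquad
|F_M(\pi)-J_M^\star|\le\Lambda\,(J_M(\pi)-J_M^\star). \tag{3}
$$

*Proof:* The vectors $z_M(\pi)$ form a bounded convex set, and $\Phi(F,G)=\max_{\mu\in\mathcal B}(F+\mu^\top G)$. The minimum of $F_M+\mu^\top G_M$ over policies is $q_M(\mu)$, attained by $\xi_i(\mu;\cdot)$. The minimax theorem gives the first claim. Both inequalities in (3) follow from

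$$
J_M^\star=q_M(\mu^\star)\le F_M(\pi)+\|\mu^\star\|_\infty\|[G_M(\pi)]_+\|_1
$$

and $F_M(\pi)\le J_M(\pi)$. ∎

Under the Slater and continuity assumptions of [1], such a $\mu^\star$ exists and $q_M(\mu^\star)$ is the optimal cost of (1). For large $\Lambda$, consistency then means asymptotic feasibility and optimality.

Let $R(\mu;y)$ be the set of all sums $\sum_i h_i(x_i;y)$ in which every $x_i$ is a minimizer in (2). It contains the *response*

$$
r(\mu;y)=\sum_i h_i(\xi_i(\mu;y);y).
$$

Given a law $P$ on $Y$, call $\mu$ *$P$-regular* if $R(\mu;y)$ is a singleton for $P$-almost every $y$.

The map $R$ is upper semicontinuous, so the set where it is a singleton is Borel. Its elements are supergradients of $d(\cdot;y)$, which is differentiable almost everywhere. By Fubini's theorem, Lebesgue-almost every price is $P$-regular.

*Definition 3.1:* The problem has *compact responses* if, for every law $P$ on $Y$ and every bounded sequence of $P$-regular prices $\mu^k\in(0,\infty)^p$, the functions $r(\mu^k;\cdot)$ have a subsequence that converges in $L^1(P)$. □

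This property depends only on $f_i,h_i,X_i$. It allows ties at the optimal price.

*Proposition 3.2:* The responses are compact in each of the following cases.

(i) $p=1$.

(ii) $R(\mu;y)$ is a singleton for all $\mu\ge0$ and all $y$.

(iii) $f_i(x;y)=\tilde f_i(x;\vartheta(y))$ and $h_i(x;y)=\tilde h_i(x;\vartheta(y))$, where $\vartheta$ is a Borel map into a semialgebraic set, the $X_i$ are semialgebraic, and $\tilde f_i,\tilde h_i$ are continuous and semialgebraic. Here "semialgebraic" may be replaced by "definable in a fixed o-minimal structure".

*Proof:* In case (i), take a monotone subsequence of prices. Since $r(\cdot;y)$ is nonincreasing, the responses converge pointwise. In case (ii), take a convergent subsequence and use upper semicontinuity. Dominated convergence concludes both cases.

In case (iii), each coordinate of $r$ is a definable function of $(\mu,\vartheta(y))$. Its subgraphs, indexed by $\mu$, form a Vapnik–Chervonenkis class [14]. A bounded family with this property is totally bounded in $L^1(P)$ for every $P$ [15, Thm. 2.6.7]. ∎

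Case (iii) includes finite action sets, bounded mixed-integer linear and quadratic agents, and the application of Section II-B.

### B. Distributed Algorithm Description

We make three changes to the method of [1].

- The update uses a randomly chosen past sample, as in experience replay [16].
- Prices are rounded to a randomly shifted grid. The agents then use exactly the same regular price in most iterations.
- The output mixes past best responses, as in [17].

The agents share a random seed, independent of the environment. It generates independent indices $\tau^t$, uniform on $\{1,\dots,t\}$, and offsets $u^t$, uniform on $[0,1)^p$. Set $\alpha^t=t^{-1/2}$ and $\delta^t=t^{-1/4}$.

---

**Algorithm 1** Distributed Dual Subgradient with Replay (agent $i$)

**Initialization:** $\mu_i^1\in\mathcal B$

**For** $t=1,2,\dots$: store $w^t$, receive the neighbors' $\mu_j^t$, and compute

$$v_i^t=\textstyle\sum_j a_{ij}\mu_j^t \tag{4a}$$

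$$\nu_i^t=\delta^t\big(\lfloor v_i^t/\delta^t-u^t\rfloor+\mathbf 1+u^t\big) \tag{4b}$$

$$x_i^t=\xi_i(\nu_i^t;y^{\tau^t}) \tag{4c}$$

$$\mu_i^{t+1}=\operatorname{proj}_{\mathcal B}\big[v_i^t+\alpha^t g_i(x_i^t;w^{\tau^t})\big] \tag{4d}$$

---

The *randomized output* $\pi_i^t$ draws $s$ uniformly from $\{1,\dots,t\}$ and plays $\xi_i(\nu_i^s;y)$.

For the *deterministic output* $\chi_i^t$, partition $\mathcal W$ by dyadic cubes of side $2^{-t}$. Draw one such index $s$ independently for each cube, once and for all, and use it throughout that cube.

Each iteration needs one local minimization and one exchange of $p$ numbers with each neighbor. Past samples and prices must be stored.

## IV. Algorithm Analysis

### A. Uniform Ergodic Averages

An $\varepsilon$-bracket for a law $P$ is a set $\{\varphi:\varphi_-\le\varphi\le\varphi_+\}$, where $\varphi_\pm$ are measurable and $P(\varphi_+-\varphi_-)\le\varepsilon$. We use the following part of van Handel's main theorem.

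*Proposition 4.1 ([13]):* Let a countable, uniformly bounded family of measurable functions on a standard Borel space be totally bounded in $L^1(P)$ for every law $P$. Then, for every $P$ and $\varepsilon>0$, finitely many $\varepsilon$-brackets cover it. □

Let $\zeta_i(\mu;w)\in\mathbb R^{1+p}$ be the pair $(f_i,g_i)$ evaluated at $\xi_i(\mu;y)$, and put $\zeta=\sum_i\zeta_i$. Every price in (4b) belongs to the countable random set

$$
\mathcal S=(0,\Lambda+1]^p\cap\bigcup_t\delta^t(\mathbb Z^p+u^t).
$$

*Lemma 4.2:* In every environment, almost surely,

$$
\sup_{\mu\in[0,\Lambda+1]^p}|(\hat M^t-M)\tilde q(\mu;\cdot)|\to0. \tag{5}
$$

If the responses are compact, then also, almost surely,

$$
\sup_{\nu\in\mathcal S}\|(\hat M^t-M)\zeta(\nu;\cdot)\|_\infty\to0. \tag{6}
$$

*Proof:* Birkhoff's theorem on a countable dense set of prices, together with uniform Lipschitz continuity, gives (5).

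Let $P$ be the marginal law of $y$. Every grid point $\delta^t(m+u^t)$ has a density, so almost surely all points of $\mathcal S$ are $P$-regular. Fix such offsets, and let $Y_0$ be the Borel set where $R(\nu;y)$ is a singleton for all $\nu\in\mathcal S$. Then $P(Y_0)=1$.

All prices in $\mathcal S$ are regular for *every* law on $Y_0$. By Definition 3.1, each coordinate of $\{r(\nu;\cdot):\nu\in\mathcal S\}$ therefore satisfies the hypothesis of Proposition 4.1 on $Y_0$. Apply Birkhoff's theorem to the endpoints of finitely many $\varepsilon$-brackets, and let $\varepsilon\to0$. This gives (6) with $r$ in place of $\zeta$.

Finally, the constraint component of $\zeta$ is $r-b$, and its cost component is $\tilde q-\nu^\top(r-b)$. Together with (5) and Birkhoff's theorem for $b$, this proves (6). ∎

By (5), maximizing the empirical dual function always approaches the optimal cost and the set of optimal prices. Compactness matters only for the policy.

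### B. Policy Convergence

*Theorem 4.3:* Suppose the responses are compact. For every $\Lambda>0$ and every environment, Algorithm 1 satisfies

$$
J_M(\pi^t)\to J_M^\star\ \text{ almost surely},\qquad J_M(\chi^t)\to J_M^\star\ \text{ in probability}.
$$

*Proof:* *Step 1: Agreement.* Let $\bar\mu^t$ be the mean of the $\mu_i^t$, and let $e^t=(\sum_i\|\mu_i^t-\bar\mu^t\|^2)^{1/2}$. Since $v_i^t\in\mathcal B$, update (4d) moves it by $O(\alpha^t)$. Assumption 2.2 gives $e^{t+1}\le\sigma e^t+O(\alpha^t)$ for some $\sigma<1$, so $e^t=O(t^{-1/2})$. All constants here are deterministic.

Let $D$ be the set of times at which the $\nu_i^t$ are not all equal. Disagreement requires a grid point to separate two of the $v_i^t$ in some coordinate. The offset $u^t$ is independent of the $v_i^t$, so the conditional probability of $t\in D$ is $O(e^t/\delta^t)=O(t^{-1/4})$. By the strong law for bounded martingale differences, $D$ has density zero almost surely.

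*Step 2: Performance on replayed samples.* Write $(f_i^t,g_i^t)=\zeta_i(\nu_i^t;w^{\tau^t})$ and $z^t=\sum_i(f_i^t,g_i^t)$. For $\mu\in\mathcal B$, nonexpansiveness of the projection and double stochasticity give

$$
\sum_i\|\mu_i^{t+1}-\mu\|^2\le\sum_i\|\mu_i^t-\mu\|^2+2\alpha^t\sum_i(v_i^t-\mu)^\top g_i^t+O((\alpha^t)^2).
$$

Divide by $2\alpha^t$ and sum. Since $\mathcal B$ is bounded,

$$
\sum_{t\le T}\sum_i(\mu-v_i^t)^\top g_i^t\le O(\sqrt T)\quad\text{uniformly in }\mu\in\mathcal B.
$$

Both $v_i^t$ and $\nu_i^t$ are within $O(t^{-1/4})$ of $\bar\mu^t$. Hence (4c) gives

$$
\sum_i\big(f_i^t+(v_i^t)^\top g_i^t\big)\le\tilde q(\bar\mu^t;w^{\tau^t})+O(t^{-1/4}).
$$

Combining these bounds and maximizing over $\mu$ yields

$$
\Phi\Big(\frac1T\sum_{t\le T}z^t\Big)\le\frac1T\sum_{t\le T}\tilde q(\bar\mu^t;w^{\tau^t})+O(T^{-1/4}). \tag{7}
$$

*Step 3: Passage to $M$.* Put $\zeta^t(w)=\sum_i\zeta_i(\nu_i^t;w)$. Condition on the entire environment, on $u^1,\dots,u^t$ and on $\tau^1,\dots,\tau^{t-1}$. The prices at time $t$ are then fixed, and $w^{\tau^t}$ has law $\hat M^t$.

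By the martingale strong law, we may replace $z^t$ by $\hat M^t\zeta^t$ and $\tilde q(\bar\mu^t;w^{\tau^t})$ by $\hat M^t\tilde q(\bar\mu^t;\cdot)$ in (7), with error $o(1)$ almost surely. We may then replace $\hat M^t$ by $M$. On the right this uses (5). On the left it uses (6) for $t\notin D$, and Step 1 for the remaining times.

Since $z_M(\pi^T)=T^{-1}\sum_{t\le T}M\zeta^t$, we obtain

$$
J_M(\pi^T)\le\frac1T\sum_{t\le T}q_M(\bar\mu^t)+o(1)\le J_M^\star+o(1).
$$

*Step 4: Deterministic policies.* Given the prices, $z_M(\chi^T)$ is a sum of independent contributions from the cubes $C$, with mean $z_M(\pi^T)$. Each coordinate has variance at most $9\sum_CM(C)^2$. As $T\to\infty$, this sum decreases to the $M\otimes M$ measure of the diagonal, which is zero because $M$ has no atoms. Chebyshev's inequality and Lipschitz continuity of $\Phi$ finish the proof. ∎

### C. Ergodic Primal Performance

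The policies can also be applied while they are being learned.

*Theorem 4.4:* In the setting of Theorem 4.3, let the agents apply $\pi^t$ to $w^{t+1}$, using fresh randomness. Let $(\bar F^T,\bar G^T)$ be the average realized cost and constraint value over $t\le T$. Then $\Phi(\bar F^T,\bar G^T)\to J_M^\star$ almost surely. If $\mu^\star$ and $\Lambda$ are as in Lemma 3.1, then $[\bar G^T]_+\to0$ and $\bar F^T\to J_M^\star$ almost surely.

*Proof:* By the martingale strong law, the realized average differs from $T^{-1}\sum_{t\le T}z_M(\pi^t)$ by

$$
\frac1T\sum_{s\le T}\sum_{t=s}^T\frac{\zeta^s(w^{t+1})-M\zeta^s}{t}+o(1). \tag{8}
$$

Let $\varepsilon_s=\sup_{t\ge s}\|(\hat M^t-M)\zeta^s\|_\infty$. This sequence is bounded and tends to zero outside $D$. Summation by parts bounds the inner sum in (8) by $\varepsilon_s(4+\ln(T/s))$. Since $T^{-1}\sum_{s\le T}(4+\ln(T/s))^2$ is bounded, Cauchy–Schwarz shows that (8) vanishes. Convexity of $\Phi$ and Theorem 4.3 give $\limsup\Phi(\bar F^T,\bar G^T)\le J_M^\star$.

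Conversely, let $\mu$ maximize $q_M$ over $\mathcal B$. Then

$$
\bar F^T+\mu^\top\bar G^T\ge\frac1T\sum_{t\le T}\tilde q(\mu;w^{t+1})\to J_M^\star.
$$

This proves the first claim. Taking $\mu=\mu^\star$ proves the others, as in Lemma 3.1. ∎

## V. Necessity of Compact Responses

### A. Impossibility and Characterization

*Theorem 5.1:* If the responses are not compact, then for all sufficiently large $\Lambda$, every learner is inconsistent in some environment.

As in [10], [11], we deceive the learner at a sequence of time scales. At each scale, the environment imitates a law under which a particular response is optimal. Noncompactness lets us make this imitation invisible on all earlier scales.

*Proof:* *Step 1: Weak limits.* Take $P$ and $\mu^k$ that violate Definition 3.1, and write $r_k=r(\mu^k;\cdot)$. Let $\Lambda\ge1+\sup_k\|\mu^k\|_\infty$. Below, $\rightharpoonup$ denotes weak* convergence in $L^\infty(P)$.

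Along a subsequence, $\mu^k\to\mu^\infty$ and $r_k\rightharpoonup\bar r$. The latter convergence is not strong. Hence, along a further subsequence, some coordinate $e_k=(r_k-\bar r)_\ell$ satisfies $Pe_k^2\to4\gamma$ with $0<\gamma\le1$. Define

$$
\theta_k=1-e_k/4\in[1/2,3/2].
$$

Then $\theta_k\rightharpoonup1$, and we may assume that $\theta_kr_k\rightharpoonup\Gamma$. It follows that $\|\Gamma\|_\infty\le1$ and

$$
P(\bar r-\Gamma)_\ell=\lim_k\tfrac14P\big(e_k(e_k+\bar r_\ell)\big)=\gamma. \tag{9}
$$

Multiply the supergradient inequality $d(\mu;y)\le d(\mu^k;y)+(\mu-\mu^k)^\top r_k(y)$ by $\theta_k(y)$ and take weak limits. For each $\mu$, this gives

$$
d(\mu;y)\le d(\mu^\infty;y)+(\mu-\mu^\infty)^\top\Gamma(y)\quad P\text{-a.e.}
$$

Call a law $M$ *balanced* if its $y$-marginal is absolutely continuous with respect to $P$ and $Mb=M\Gamma$. For a balanced law, the last inequality shows that $\mu^\infty$ maximizes $q_M$. By (3),

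$$
J_M(\pi)-J_M^\star\ge G_M(\pi)_\ell. \tag{10}
$$

*Step 2: A class of environments.* Let $U(\beta)$ be the uniform law on $\beta+[-1/2,1/2]^p$. Let $\mathcal H$ consist of the following hidden Markov processes.

- The hidden chain is stationary, has finitely many states and has a strictly positive transition matrix.
- Given the chain, the observations are independent. In state $s$ their law is $(\phi_sP)\otimes U(\beta_s)$, where $\phi_s$ is a bounded density and $\beta_s\in(-3/2,3/2)^p$.

These processes are environments, so we may assume that the learner is consistent on $\mathcal H$. Call $Q\in\mathcal H$ *admissible* if its marginal $M$ is balanced and $M(\bar r-\Gamma)_\ell>\gamma/2$. Steps 3–5 prove the following claim.

**Claim.** Let $Q$ be admissible with marginal $M$, and let $L\ge1$ and $\eta>0$. There are an admissible $Q'$ and a time $t>L$ such that the laws of the first $L$ samples under $Q$ and $Q'$ are within $\eta$ in TV, and

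$$
Q'\{G_M(\pi^t)_\ell>\gamma/2\}\ge1/4. \tag{11}
$$

*Step 3: Forcing a response.* Let $Z_{s,k}=P(\phi_s\theta_k)$, which tends to one. Define $Q_k$ by keeping the hidden chain of $Q$ and using the observation laws

$$
\big(\phi_s\theta_kZ_{s,k}^{-1}P\big)\otimes U(\beta_s+c_k).
$$

Write $M_k$ for its marginal. The $y$-marginal of $M_k$ does not depend on $c_k$, so we can set $c_k=M_kr_k-Mb$. Since $M_kr_k\to M\Gamma=Mb$, we have $c_k\to0$, and $Q_k\in\mathcal H$ for large $k$. Moreover $M_kb=M_kr_k$, so $\mu^k$ maximizes $q_{M_k}$.

Fix such a $k$, and write $f=\sum_if_i$ and $h=\sum_ih_i$. For $\varepsilon>0$, let

$$
\Delta_\varepsilon(y)=\inf\big\{f(x;y)+(\mu^k)^\top h(x;y)-d(\mu^k;y):\ \|h(x;y)-r_k(y)\|_\infty\ge\varepsilon\big\},
$$

where $x$ ranges over $\prod_iX_i$. Compactness of the action sets and regularity of $\mu^k$ give $\Delta_\varepsilon>0$ almost everywhere.

Under $M_k$ and a policy $\pi$, the nonnegative expression inside the infimum has mean at most $J_{M_k}(\pi)-J_{M_k}^\star$. For every $\kappa>0$, Markov's inequality therefore gives

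$$
\Pr\{\|h-r_k\|_\infty\ge\varepsilon\}\le M_k\{\Delta_\varepsilon<\kappa\}+\big(J_{M_k}(\pi)-J_{M_k}^\star\big)/\kappa.
$$

Let $\bar h_\pi(w)$ be the mean of $h$ under $\pi$ given $w$. Consistency now implies that $M_k\|\bar h_{\pi^t}-r_k\|_\infty\to0$ in $Q_k$-probability.

Without the shift $c_k$, the law $M_k$ dominates $M/3$. The shift changes it by at most $\|c_k\|_1$ in TV. Thus

$$
G_M(\pi^t)_\ell\ge M(r_k-\Gamma)_\ell-3M_k\|\bar h_{\pi^t}-r_k\|_\infty-6\|c_k\|_1.
$$

As $k\to\infty$, the first term tends to $M(\bar r-\Gamma)_\ell>\gamma/2$. For every sufficiently large $k$, we conclude that

$$
\lim_{t\to\infty}Q_k\{G_M(\pi^t)_\ell>\gamma/2\}=1. \tag{12}
$$

*Step 4: Hiding the change.* Without the shift, the law of the first $L$ states and observations under $Q_k$ has density

$$
D_k=\prod_{t\le L}\theta_k(y^t)/Z_{s^t,k}
$$

with respect to their law under $Q$. These densities are uniformly bounded. Testing against product functions shows that they converge weakly to one in $L^2$.

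By Mazur's lemma, finite convex combinations $\sum_k\lambda_kD_k$, with positive weights on arbitrarily large indices, approximate one in $L^2$. The shifts add at most $L\max_k\|c_k\|_1$ in TV, where the maximum is over the indices used. Hence $\sum_k\lambda_kQ_k$ can be made arbitrarily close to $Q$ on the first $L$ samples.

*Step 5: Restoring balance and ergodicity.* Let $Q_0$ be $Q$ with every $\beta_s$ shifted by

$$
c_0=\sum_k\lambda_kM_k(\Gamma-b).
$$

This shift is arbitrarily small, because $M_k(\Gamma-b)\to M(\Gamma-b)=0$. The mixture $\bar Q=\frac12Q_0+\frac12\sum_k\lambda_kQ_k$ has a balanced marginal $M'$.

Choose the combination so that $Q_0\in\mathcal H$, the mixture $\bar Q$ is within $\eta/2$ of $Q$ on $L$ samples, and $M'(\bar r-\Gamma)_\ell>\gamma/2$. By (12), there is $t>L$ at which the event in (11) has $\bar Q$-probability at least $3/8$.

Now redraw the mixture index from its weights, independently at each time with probability $\varepsilon>0$. This defines $Q'\in\mathcal H$ with marginal $M'$. It is within $t\varepsilon$ of $\bar Q$ on the first $t$ samples. A sufficiently small $\varepsilon$ proves the Claim.

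*Step 6: The limiting environment.* Start from the i.i.d. process $Q^{(1)}$ with marginal $P\otimes U(P\Gamma)$, which is admissible by (9). Enumerate a countable generating algebra of cylinder events $B_1,B_2,\dots$, and put $\eta_j=2^{-j}\gamma/50$.

Given $Q^{(j)}$, choose $n_j$ such that the frequency of each of $B_1,\dots,B_j$ over $n_j$ shifts is within $1/j$ of its probability in $L^1(Q^{(j)})$. Choose $L_j$ larger than $j$ and all earlier lengths and times, and large enough that these frequencies depend only on the first $L_j$ samples. Apply the Claim with $(L_j,\eta_j)$ to obtain $Q^{(j+1)}$ and $t_j$.

The finite-dimensional laws converge in TV and define a stationary process $Q^\infty$. It is within $2\eta_j$ of $Q^{(j)}$ on the first $L_j$ samples. Its marginal $M^\infty$ is nonatomic and balanced, since both properties pass to TV limits.

Let $\mathcal I$ be the invariant $\sigma$-field. For $m\le j$, conditional Jensen's inequality applied to the frequency of $B_m$ gives

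$$
\big\|Q^\infty(B_m\mid\mathcal I)-Q^{(j)}(B_m)\big\|_{L^1(Q^\infty)}\le1/j+2\eta_j.
$$

Each $Q^\infty(B_m\mid\mathcal I)$ is therefore constant, so $Q^\infty$ is ergodic.

Finally, $t_j\le L_{j+1}$. The event in (11) at stage $j$ thus has $Q^\infty$-probability at least $1/4-2\eta_{j+1}\ge1/5$. On that event,

$$
G_{M^\infty}(\pi^{t_j})_\ell\ge\gamma/2-12\eta_j\ge\gamma/4.
$$

By (10), the learner is inconsistent in $Q^\infty$. ∎

Theorems 4.3 and 5.1 together give the main result.

*Theorem 5.2 (Characterization):* Under Assumptions 2.1 and 2.2, the following are equivalent.

(a) The responses are compact.

(b) For every $\Lambda>0$, some learner, possibly centralized and using randomized policies, is consistent in every environment.

(c) For every $\Lambda>0$, the deterministic policies of Algorithm 1 are consistent in every environment. □

### B. A Smooth Convex Example

By Proposition 3.2, one constraint is always learnable. The following example, in the spirit of [9], shows that two are not.

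Take $N=1$, $X=[-1,1]^2$, $Y=[0,2\pi]$ and

$$
h(x;y)=\frac x4,\qquad f(x;y)=\frac{x_1^2-x_1-x_2+\kappa\psi(x;y)}4,\qquad
\psi=e^{-1/x_1^2}\Big(x_2-\sin\frac y{x_1}\Big)^2,
$$

with $\psi=0$ at $x_1=0$.

*Corollary 5.3:* For small $\kappa>0$, these data are $C^\infty$ and $f$ is convex in $x$. No learner is asymptotically feasible and optimal for (1), in probability, in all environments that satisfy Slater's condition and have a marginal density.

*Proof:* The exponential factor dominates all powers of $1/x_1$. Hence $\psi$ is smooth, and its second derivatives in $x$ satisfy $|\psi_{11}|\le K$, $\psi_{22}\ge0$ and $\psi_{12}^2\le K\psi_{22}$ for some $K$. For $\kappa\le\min(1/K,1/4)$, the Hessian of $f$ is positive semidefinite and Assumption 2.1 holds.

At $\mu^k=(1-2/k,1)$, with $k\ge3$,

$$
4\big(f+(\mu^k)^\top h\big)=(x_1-1/k)^2+\kappa\psi-1/k^2.
$$

The unique minimizer is $(1/k,\sin ky)$. For uniform $P$, the responses have no $L^1$-convergent subsequence.

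Now run the proof of Theorem 5.1. It uses consistency only in the environments $Q_k$, where $\xi(\mu^k;\cdot)$ is feasible and has cost $J_{M_k}^\star$. It produces a persistent constraint violation in $Q^\infty$. All these environments have marginal densities. Their mean supplies, $M_kr_k$ and $\Gamma=(0,-1/128)$, exceed $(-1/4,-1/4)$ in both coordinates. Thus $x=(-1,-1)$ is a Slater point. ∎

## VI. Learning with a Known Ergodic Rate

The obstruction disappears when a rate is known. Suppose that the agents have $n$ samples and know a number $\rho\in(0,1/2]$ such that

$$
\mathbb E\,|(\hat M^n-M)\varphi|\le\rho\quad\text{for every Borel }\varphi:\mathcal W\to[-1,1]. \tag{13}
$$

This condition concerns one fixed function at a time. For example, if the covariances of all such functions at lag $t$ are uniformly $O(t^{-\beta})$ with $0<\beta<1$, then $\rho=O(n^{-\beta/2})$.

We combine randomized rounding of statistical queries [18], cutting planes with inexact gradients [19], and primal recovery from cuts [20]. Fix $\varepsilon\in(0,1)$ and set

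$$
K=\lceil3p\ln(1/\rho)\rceil,\qquad\eta=3K(p+1)\rho/\varepsilon.
$$

Starting from $\mathcal B_1=\mathcal B$, all agents perform the following steps for $k=1,\dots,K$.

1. Let $\nu^k$ be the centroid of $\mathcal B_k$.
2. Compute $\hat M^n\zeta(\nu^k;\cdot)$ by summing the local terms over a spanning tree.
3. Round the result upward to a grid of mesh $\eta$ with a fresh, shared, uniform offset. Call it $\hat z_k=(\hat F_k,\hat G_k)$.
4. Set $\mathcal B_{k+1}=\{\mu\in\mathcal B_k:(\mu-\nu^k)^\top\hat G_k\ge0\}$.

They then choose common convex weights $\lambda_k$ that minimize $\Phi(\sum_k\lambda_k\hat z_k)$. The policy $\pi$ responds to the price $\nu^k$ with probability $\lambda_k$.

*Theorem 6.1:* Under (13), and without compactness of the responses, with probability at least $1-\varepsilon$,

$$
J_M(\pi)-J_M^\star\le9(1+p\Lambda)(p+1)\lceil3p\ln(1/\rho)\rceil\,\rho/\varepsilon.
$$

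Conversely, let $2/\sqrt n\le\rho\le1/2$. There is a problem with $p=1$ and $\Lambda=2$ on which every learner has error at least $\rho/12$, with probability at least $1/4$, in some environment satisfying (13).

*Proof:* Consider an ideal run that uses $M$ in place of $\hat M^n$, with the same offsets. Its $k$th price is independent of the data and of the $k$th offset. At that price, the empirical and exact vectors round differently with probability at most $3(p+1)\rho/\eta$. With probability at least $1-\varepsilon$, the two runs therefore coincide, and $\|\hat z_k-M\zeta(\nu^k;\cdot)\|_\infty\le\eta$ for all $k$.

Put $\omega=1+p\Lambda$. On this event, the minimax theorem gives a point $\mu^\circ\in\mathcal B$ with

$$
J_M(\pi)\le\omega\eta+\min_k\big(\hat F_k+(\mu^\circ)^\top\hat G_k\big).
$$

Almost surely $\hat G_k\ne0$. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [21], so $\operatorname{vol}\mathcal B_{K+1}<\rho^p\operatorname{vol}\mathcal B$. Some point of $(1-\rho)\mu^\circ+\rho\mathcal B$ is therefore removed at some step $k$. For that $k$,

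$$
\hat F_k+(\mu^\circ)^\top\hat G_k\le\hat F_k+(\nu^k)^\top\hat G_k+\rho p\Lambda(3+\eta)\le q_M(\nu^k)+2\omega\eta,
$$

where we used $\eta\ge6\rho$ and $\rho\le1/2$. Hence $J_M(\pi)\le J_M^\star+3\omega\eta$, which is the stated bound.

For the converse, take $N=1$, $X=[-1,1]$, $f=-x$ and $h=x$. When $|Mb|\le1$, the error of a policy is $|\mathbb E_Mx-Mb|$. Let $y$ be i.i.d. uniform on $[0,1]$. Given a hidden mode $m\in\{\pm a\}$ with $a=\rho/4$, draw $b\in\{\pm2\}$ independently with mean $2m$.

Consider two environments in which $\Pr\{m=a\}$ equals $2/3$ and $1/3$. The mode is redrawn so rarely that their $n$-sample laws are within $1/2$ in TV. Both satisfy (13), since its left side is at most $2a+n^{-1/2}$.

Their mean supplies differ by $4a/3$. Their marginals are within $a/3$ in TV, so the mean action of any fixed policy differs by at most $2a/3$. Every policy thus has error at least $a/3$ in one of the two environments. The learner's two failure probabilities consequently sum to at least $1/2$. ∎

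## VII. Conclusions

For constraint-coupled problems with an additive supply term, compactness of the price responses decides whether policies can be learned from ergodicity alone. When they can, a distributed method with deterministic policies suffices. When they cannot, a known ergodic rate removes the obstruction.

The universal result has no convergence rate, and Algorithm 1 stores its history and uses a shared seed. We have not determined whether the additive supply term can be dropped from the converse, or whether the logarithm in Theorem 6.1 is necessary.
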